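# Adaptive Sample Size Methods for Nonconvex Empirical Risk Minimization without the Morse Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding an approximate local minimum of a nonconvex empirical risk with $N$ samples, when both the gradient and the negative curvature must fall below the statistical accuracy. Mokhtari, Ozdaglar and Jadbabaie showed that $2N$ gradient and Hessian evaluations suffice if the population risk is strongly Morse and a warm start is given. We remove both requirements and lower the cost. For every population risk that satisfies a Łojasiewicz inequality on a compact sublevel set, in particular every analytic one, our scheme uses $O(N/\log N)$ evaluations. This is the order needed to estimate a single gradient, and critical points may be degenerate and non-isolated. The result follows from a nonasymptotic bound in terms of the near-critical values of the population risk. We complement it with a lower bound in fixed dimension. For risks with only $k$ bounded derivatives in even dimension $p\ge 68$, the optimal cost is $N^{1+\Theta(\min\{1,p/k\})}$. Hence no finite order of smoothness can replace the Łojasiewicz inequality.

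## 1 Introduction

Empirical risk minimization (ERM) replaces an unknown population risk $R$ by an average $R_N$ over $N$ samples. The gradients and Hessians of the two functions agree up to a statistical accuracy $\epsilon_N\approx N^{-1/2}$. For a nonconvex loss, it is therefore natural to seek a point where the gradient has norm at most $\epsilon_N$ and the Hessian has no eigenvalue below $-\epsilon_N$.

Adaptive sample size methods do most of their work on small subsets of the data. They were first developed for convex losses [Daneshmand et al., 2016, Mokhtari et al., 2016]. Mokhtari et al. [2019] extended them to nonconvex losses whose population risk is strongly Morse, meaning that its Hessian is uniformly invertible wherever its gradient is small. Given a local minimum of a small ERM problem, their scheme needs $O(N\sqrt\kappa\log\kappa)$ gradients, where $\kappa$ is a condition number, or $2N$ gradients and Hessians. Recent extensions to constrained problems keep the Morse condition [Curtis et al., 2026]. This condition fails whenever minimizers are not isolated, as in matrix factorization. Li et al. [2019] study the landscape of some such problems.

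Other methods reach gradient accuracy $\epsilon$ with order $\epsilon^{-2}$ evaluations under strong convexity [Frostig et al., 2015, Li et al., 2022, Jiang and Pananjady, 2026]. Fast rates also hold under a global Kurdyka–Łojasiewicz inequality [Fatkhullin et al., 2022]. Both hypotheses exclude saddle points. Methods that allow arbitrary saddles have superlinear bounds at accuracy $\epsilon_N$. The bound of Arjevani et al. [2020] becomes $\tilde O(N^{5/2})$. The finite-sum bound of Zhou [2026] becomes $\tilde O(N^{3/2})$, for the weaker curvature tolerance $\sqrt{\epsilon_N}$.

In this paper we prove the following.

1. Under a Łojasiewicz inequality, $O(\epsilon^{-2})$ gradients and Hessians suffice to make both the gradient and the negative curvature at most $\epsilon$ (Theorem 2). Degenerate saddles and minima are allowed, and no warm start is needed. The leading term involves no inverse curvature and does not depend on the Łojasiewicz exponent.
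2. For a general risk the cost is $\tilde O(\epsilon^{-2}(1+\Lambda))$, where $\Lambda$ measures the near-critical values of $R$ (Theorems 1 and 3).
3. In fixed dimension $p$, the worst-case cost is at least of order $\epsilon^{-2}\Lambda^{1-O(1/p)}$ (Theorem 4).

The main difficulty is the curvature condition. The classical Łojasiewicz argument bounds the length of a descent path [Łojasiewicz, 1963, Kurdyka, 1998, Absil et al., 2005]. But a step along curvature $-\epsilon$ gains only about $\epsilon^3$, while the gradient error can change the risk by $\epsilon^2$. Such steps need not descend, and their total length can be large. We give them random signs and bound the sum of their *squared* lengths, using a potential that is affine on near-critical values. We then estimate derivatives in a way that charges random motion only for its squared length.

Several ingredients come from earlier work. Our sample size rule is a form of the norm test [Byrd et al., 2012]. Random signs for curvature steps appear in [Curtis and Robinson, 2019, Li and Wright, 2023]. Our estimator combines nested variance reduction [Zhou et al., 2018] with reference points at dyadic distances [Carmon et al., 2024], and is applied to Hessians as in [Zhou and Gu, 2020]. Charging variance reduction to path length follows [Fang et al., 2018, Zhou, 2026]. The lower bound uses a chain of hidden vectors as in [Arjevani et al., 2023], weakly biased observations as in [Peng et al., 2026], and the change of measure of Auer et al. [2002]. Those chain constructions need a dimension that grows with the length of the chain. Ours reuses two blocks of coordinates.

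**Outline.** Section 2 gives the assumptions and Section 3 the algorithm. Section 4 states the results, Section 5 compares them with earlier bounds, and Section 6 concludes. Proofs are in Section 7.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $B$ for the closed ball of radius $r$ about the origin of $\mathbb R^p$. Unless stated otherwise, $c$ is a universal constant that may change between occurrences. The notation $\tilde O$ hides logarithmic factors. One evaluation is the gradient or Hessian of one sample loss at one point.

## 2 Preliminaries

Let $z_1,\dots,z_N$ be independent copies of $Z$, and define

$$R(w)=\mathbb E\,\ell(w,Z),\qquad R_n(w)=\frac1n\sum_{i=1}^n\ell(w,z_i).$$

We use Assumptions 1–3 of Mokhtari et al. [2019]. Rescaling $w$ sets their noise parameter $\tau$ to $1$ and makes their two Lipschitz constants equal.

**Assumption 1.** *For $w\in B$ and $y\in\mathbb R^p$, $\mathbb E\exp\langle y,\nabla\ell(w,Z)-\nabla R(w)\rangle\le\exp(\|y\|^2/2)$.*

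**Assumption 2.** *For $w\in B$ and $\|y\|\le1$, $\mathbb E\exp|\langle y,(\nabla^2\ell(w,Z)-\nabla^2R(w))y\rangle|\le2$.*

**Assumption 3.** *For every $z$, the maps $\nabla\ell(\cdot,z)$ and $\nabla^2\ell(\cdot,z)$ are $M$-Lipschitz on $B$, where $M\ge1$.*

Fix tolerances $0<\epsilon\le\gamma\le1$ and a failure probability $\delta\in(0,1)$. We call $w\in B$ an *$(\epsilon,\gamma)$-point* of $f$ if

$$\|\nabla f(w)\|\le\epsilon,\qquad\nabla^2f(w)\succeq-\gamma\mathbf I.$$

The statistical accuracy used by Mokhtari et al. [2019] is $\epsilon_N=\sqrt{Cp\log N/N}$, where $C$ does not depend on $N$. It comes from the uniform convergence theorem of Mei et al. [2018]. Under Assumption 3, standard chaining removes the factor $\log N$. Put

$$d=p\log(e+Mr)+\log(1/\delta).$$

For $G\in\{\nabla\ell,\nabla^2\ell\}$, let $G_n$ be the average over the first $n$ samples and $\bar G$ the expectation.

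**Proposition 1.** *Under Assumptions 1–3, let $s\in(0,1]$, $j\ge0$ and $n\ge c(d+j)/s^2$. With probability at least $1-\delta e^{-j-3}$, $\sup_B\|G_n-\bar G\|\le s/32$.*

These assumptions give no information outside $B$, so the iterates must remain there. This is implicit in [Mokhtari et al., 2019]. We ensure it by starting in a compact sublevel set.

**Assumption 4.** *There are a compact set $\mathcal D\subseteq B$ and a number $\bar v$ such that $R\le\bar v$ on $\mathcal D$, $R=\bar v$ on $\partial\mathcal D$, and $\|\nabla R\|>\epsilon$ on $\mathcal D\cap\{R=\bar v\}$. The initial point $w_0\in\mathcal D$ satisfies $R(w_0)<\bar v$.*

If $R$ has a regular value $\bar v$ with $R(w_0)<\bar v<\min_{\partial B}R$, this holds for all small $\epsilon$. Write $\Delta=\bar v-\min_{\mathcal D}R$. The minimum is attained at an interior critical point, so $\Delta\le2Mr^2$.

We describe the landscape through the smallest gradient on each level set,

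$$m(v)=\min\{\|\nabla R(w)\|:w\in\mathcal D,\ R(w)=v\},$$

with $m(v)=\infty$ if the level set is empty. The set of *$s$-critical values*, $V(s)=\{v:m(v)\le s\}$, is compact. For a Borel set $U\subseteq\mathbb R$, define

$$\Lambda(U)=\int_U\frac{dv}{\max\{m(v),\epsilon\}},\qquad\Lambda=\Lambda(\mathbb R)\le\frac\Delta\epsilon.\tag{1}$$

Our last assumption is used only in Theorem 2.

**Assumption 5.** *There are $a\in(0,1]$, $b>0$ and values $v_1,\dots,v_K$ such that*

$$\min_{i\le K}|R(w)-v_i|\le b\,\|\nabla R(w)\|^{1+a}\qquad\text{for all }w\in\mathcal D.$$

Near any critical point $w^*$ of a real-analytic function, $|R(w)-R(w^*)|\le b\|\nabla R(w)\|^{1+a}$ for some $a,b>0$ [Łojasiewicz, 1963]. By compactness, every analytic risk satisfies Assumption 5, with $K$ equal to its number of critical values in $\mathcal D$. An example is a tanh network of any width and depth with squared loss and bounded data.

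The risk is *$(\alpha,\beta)$-strongly Morse* if $\|\nabla R(w)\|\le\alpha$ forces every eigenvalue of $\nabla^2R(w)$ to have absolute value at least $\beta$. Such a risk satisfies Assumption 5 with $a=1$, by Taylor expansion at its finitely many critical points.

## 3 An Adaptive Sample Size Scheme for Degenerate Problems

At each iteration, the scheme increases the sample size until the estimated gradient clearly exceeds its error. If this never happens, it checks the curvature. The sample size can decrease again when the iterates leave a flat region.

Let $c_1$ be a sufficiently large universal constant and $J=\lfloor\log_2(1/\epsilon)\rfloor$. For $0\le j\le J$, set

$$s_j=2^j\epsilon,\qquad n_j=\Big\lceil\frac{c_1(d+j)}{s_j^2}\Big\rceil,\qquad n_H=\Big\lceil\frac{c_1d}{\gamma^2}\Big\rceil.$$

The largest sample size is $n_0$, and

$$n_j\le2(1+j)4^{-j}n_0.\tag{2}$$

Also put $\eta=\epsilon/(4M)$ and $\lambda=\log\big(epM(1+r)/(\epsilon\delta)\big)$.

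Derivatives are supplied by *trackers*, which keep their state between calls. Gradient tracker $j$ has parameters $(G,s,n)=(\nabla\ell,s_j,n_j)$. The Hessian tracker has parameters $(\nabla^2\ell,\gamma,n_H)$.

**Algorithm 1: Adaptive sample size scheme.** For $t=0,1,\dots$:

1. Call gradient trackers $j=J,J-1,\dots,0$ at $w_t$. At the first answer $g$ with $\|g\|>s_j/2$, take the *gradient step* $w_{t+1}=w_t-g/(2M)$ and begin the next iteration.
2. If no such answer occurs, call the Hessian tracker at $w_t$ to obtain $H$. If $H\succeq-(\gamma/2)\mathbf I$, return $\hat w=w_t$.
3. Otherwise, choose a unit vector $y$ with $y^\top Hy<-\gamma/2$. Take the *curvature step* $w_{t+1}=w_t\pm\eta y$, with a uniformly random sign.

**Algorithm 2: Tracker $(G,s,n)$.** Let $I=\lceil\log_2(32/s)\rceil$ and $\rho_i=2^{-i}/(M\lambda^{3/2})$. The state consists of anchors $u_0,\dots,u_I$ and estimates $E_0,\dots,E_I$. On a call at $w$:

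1. Let $i$ be the smallest index with $\|w-u_i\|>\rho_i$, taking $i=0$ on the first call. If there is none, return $E_I$.
2. If $i=0$, set $E=G_n(w)$. Otherwise, draw $\lceil4^{-i}n\rceil$ samples uniformly with replacement from $z_1,\dots,z_n$. Set $E$ equal to $E_{i-1}$ plus the average of $G(w,z)-G(u_{i-1},z)$ over this minibatch.
3. Set $(u_{i'},E_{i'})=(w,E)$ for every $i'\ge i$, and return $E$.

We call steps 2–3 a *refresh at level $i$*. Neither algorithm uses $\mathcal D$, $\Lambda$, $K$, $a$ or $b$.

## 4 Main Result

We first bound the movement of the iterates. Call a tracker's answer at $w$ *accurate* if it is within $s/8$ of $\bar G(w)$. Let $t_*$ be the first iteration at which Algorithm 1 returns or receives an inaccurate answer, capped at $t_{\max}=\lceil2^{11}M^3r^2/(\epsilon^3\delta)\rceil$.

**Proposition 2.** *Suppose Assumptions 3 and 4 hold, and fix the training set. Let $U\supseteq V(\epsilon)$ be a finite union of closed intervals.*

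*(a) The iterates $w_0,\dots,w_{t_*}$ lie in the interior of $\mathcal D$, and $\mathbb E\,t_*\le256M^2\Delta/\epsilon^3$.*

*(b) For each connected component of $U$, the times $t\le t_*$ at which $R(w_t)$ lies in that component are consecutive.*

*(c) Among the steps before $t_*$, let $P_U$ be the total length of the gradient steps whose initial and final values lie in the same component of $U$. Let $S$ be the sum of the squared lengths of the curvature steps. Then*

$$\mathbb E[2P_U+S]\le16\Lambda(U).$$

Large sample sizes are used only at near-critical values, so each tracker pays only for the movement that occurs there. This gives our general bound.

**Theorem 1.** *Suppose Assumptions 1–4 hold and $N\ge n_0$. For $j<J$, let $U_j\supseteq V(2s_j)$ be a union of at most $K_j$ closed intervals. Let $U_J=\mathbb R$, $K_J=1$ and $A=cM^2\lambda^4/\delta$. With probability at least $1-\delta$, Algorithm 1 returns an $(\epsilon,\gamma)$-point of both $R$ and $R_N$ after at most*

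$$\sum_{j=0}^Jn_j\big(6K_j+A\Lambda(U_j)\big)\ \text{ gradient and }\ n_H\big(6K_0+A\Lambda(U_0)\big)\ \text{ Hessian evaluations.}$$

### 4.1 Łojasiewicz risks

The next theorem is our improvement of Theorems 2–4 of Mokhtari et al. [2019].

**Theorem 2.** *Suppose Assumptions 1–5 hold and $N\ge n_0$. Put*

$$\Gamma=K+\frac{M^2\lambda^4}{\delta}\Big(\frac{Kb}a+\Delta\Big)\epsilon^a.$$

*With probability at least $1-\delta$, Algorithm 1 returns an $(\epsilon,\gamma)$-point $\hat w$ of both $R$ and $R_N$ after at most*

$$\frac{c\,\Gamma d}{\epsilon^2}\ \text{ gradient and }\ \frac{c\,\Gamma d}{\gamma^2}\ \text{ Hessian evaluations.}$$

*On the same event:*

*(i) If $K=1$, then $\hat w$ is within distance $2b\epsilon^a/a$ of a local minimizer of $R$.*

*(ii) If $R$ is $(\alpha,\beta)$-strongly Morse, $\epsilon\le\alpha$ and $\gamma\le\beta$, then $\nabla^2R_N(\hat w)\succ(\beta-\epsilon)\mathbf I$.*

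Fix the problem and $\delta$, and take $\epsilon=\gamma=\epsilon_N$. Then $N\ge n_0$ for large $N$, and $\Gamma=K+o(1)$. The total number of evaluations is at most

$$\frac{cd}{Cp}\,\big(K+o(1)\big)\,\frac N{\log N}.\tag{3}$$

Part (ii) recovers the conclusion of Mokhtari et al. [2019] at this lower cost. The case $K=1$ is a warm start, and part (i) then gives proximity to a true local minimizer, even a degenerate or non-isolated one.

**Remark 1 (gradients only).** A sample Hessian can be replaced by finite differences of $p+1$ sample gradients. The proof of Theorem 1 includes this error. With $\gamma=\sqrt p\,\epsilon\le1$, the whole algorithm therefore uses at most $c\Gamma d/\epsilon^2$ gradients and no Hessians. In particular, the conclusion in (ii) is reached at cost (3) from gradients alone.

**Remark 2 (optimality).** Take $\ell(w,z)=\|w-z\|^2/2$ with $Z\sim\mathcal N(\mu,\mathbf I)$ and $\|\mu\|\le1$. Achieving $\|\nabla R(\hat w)\|\le\epsilon$ means estimating $\mu$ to within $\epsilon$. For small $\epsilon$ this requires order $p/\epsilon^2$ samples, and each evaluation accesses one sample. Here $K=M=1$ and $r$ is constant, so for constant $\delta$ the leading term of Theorem 2 is tight.

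### 4.2 Risks with finitely many derivatives

Without Assumption 5, smoothness still limits the set of near-critical values.

**Theorem 3.** *Suppose Assumptions 1–4 hold, $\gamma=\epsilon$ and $N\ge n_0$. With probability at least $1-\delta$, Algorithm 1 returns an $(\epsilon,\epsilon)$-point of $R$ and $R_N$ after at most $cn_0(1+A\Lambda)$ evaluations. If $R\in C^k(B)$ with $k\ge3$, this is*

$$\tilde O\Big(\epsilon^{-2-\min\{1,\,(p-1)/(k-1)\}}\Big),$$

*with constants depending on $p,k,r,M,\delta$ and the bounds on the derivatives of $R$.*

### 4.3 A lower bound in fixed dimension

We now allow any randomized algorithm. A query $(w,i)$ returns the value, gradient and Hessian of $\ell(\cdot,z_i)$ at $w$. Samples may be reused.

**Theorem 4.** *Let $p\ge68$ be even and $k\ge3$. There is $c_0=c_0(p,k)>0$ with the following property. Suppose*

$$1/c_0\le\Lambda_0\le c_0\,\epsilon^{-(p+6)/(p+8k+6)},\qquad N\ge1/(c_0\epsilon^2).$$

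*For every algorithm making at most $c_0\,\epsilon^{-2}\Lambda_0^{(p-66)/(p+6)}$ queries, there is a problem on which it finds an $(\epsilon,\epsilon)$-point of $R_N$ with probability at most $1/4$. This problem satisfies Assumptions 1–4 with $M=1$, $r=5$ and $w_0=0$. It has $\Lambda\le\Lambda_0$, and the derivatives of $R$ of orders $1,\dots,k$ are bounded by $1$ on $B$.*

Thus the exponent of $\Lambda$ in Theorem 3 is optimal up to $O(1/p)$. Now take the largest allowed $\Lambda_0$ and $\epsilon=\epsilon_N$. Up to logarithmic factors, the optimal cost for $C^k$ risks lies between

$$N^{1+\frac{p-66}{2(p+8k+6)}}\qquad\text{and}\qquad N^{1+\frac12\min\{1,\frac{p-1}{k-1}\}}.$$

## 5 Complexity Comparison

Table 1 compares the bounds at gradient tolerance $\epsilon_N$.

| Result | Condition on $R$ | Curvature guarantee | Evaluations |
|---|---|---|---|
| Mokhtari et al. [2019], accelerated | strongly Morse, warm start | positive definite | $O(N\sqrt\kappa\log\kappa)$ |
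| Mokhtari et al. [2019], Newton | strongly Morse, warm start | positive definite | $2N$ of each kind |
| Arjevani et al. [2020] | smooth | $\ge-\epsilon_N$ | $\tilde O(N^{5/2})$ |
| Zhou [2026] | smooth | $\ge-O(\sqrt{\epsilon_N})$ | $\tilde O(N^{3/2})$ |
| Theorem 2 | Łojasiewicz | $\ge-\epsilon_N$; positive definite if Morse | $O(KN/\log N)$ |
| Theorems 3 and 4 | $C^k$, even $p\ge68$ | $\ge-\epsilon_N$ | $N^{1+\Theta(\min\{1,p/k\})}$ |

*Table 1: Cost as $N\to\infty$, with the other parameters fixed.*

The saving of $\log N$ in (3) comes from attaining the rate $\epsilon^{-2}$, since $\epsilon_N$ contains a logarithm. Near a nondegenerate minimizer, that rate is already known from the strongly convex results cited in Section 1. To our knowledge, Theorem 2 is the first to attain it for degenerate risks with a curvature tolerance of order $\epsilon$.

The two general-purpose bounds in the table use Hessian-vector products and do not require each sample Hessian to be Lipschitz. Our gain over them uses both Assumption 3 and Assumption 5. Theorem 4 shows that Assumptions 1–4 alone cannot give a linear bound.

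The improvement in (3) applies once the second term of $\Gamma$ is small. For moderate $N$, the bounds of Mokhtari et al. [2019] can be smaller. We count derivative evaluations only, and each curvature test also requires an eigenvalue computation.

## 6 Conclusions

Adaptive sample size methods do not need nondegenerate critical points. Under a Łojasiewicz inequality, second-order stationarity at the statistical accuracy costs the same order as estimating one gradient and one Hessian per critical value. Under finite smoothness alone, superlinear cost is unavoidable even in fixed dimension.

Without a warm start or a Morse condition, the output may lie near a degenerate saddle. Distinguishing such points from local minima is NP-hard in general [Murty and Kabadi, 1987]. The exact exponent for $C^k$ risks remains open.

## 7 Supplementary Material

### 7.1 Proof of Proposition 1

Take a $1/4$-net of the unit sphere with at most $9^p$ points. For $y$ in the net, let $X_y(w)=\langle y,(G_n-\bar G)(w)\rangle$ for gradients, and $X_y(w)=y^\top(G_n-\bar G)(w)y$ for Hessians. In both cases $\|G_n-\bar G\|\le2\max_y|X_y|$.

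Cover $B$ by at most $(1+2Mr)^p$ balls of radius $1/M$ centered in $B$, and let $x\ge1$. At each center, Assumptions 1–2 and Bernstein's inequality give $|X_y|\le c(\sqrt{x/n}+x/n)$ with probability at least $1-2e^{-x}$.

By Assumption 3 and Hoeffding's inequality, $X_y(w)-X_y(w')$ has sub-Gaussian norm at most $cM\|w-w'\|/\sqrt n$. Dudley's tail bound [Vershynin, 2018, Theorem 8.1.6] therefore bounds the oscillation of $X_y$ on the part of $B$ in one covering ball by $c\sqrt{(p+x)/n}$, with probability at least $1-2e^{-x}$.

Take $x$ to be a large constant multiple of $d+j$, and apply a union bound over the net and the balls. The failure probability is at most $\delta e^{-j-3}$. The deviation is at most $c(\sqrt{(d+j)/n}+(d+j)/n)$, which is at most $s/32$ under the condition on $n$. ∎

### 7.2 Proof of Proposition 2

Let $\mathcal F_t$ contain the history through the tracker calls of iteration $t$, excluding that iteration's random sign. Then $t_*$ is a bounded stopping time. Consider $t<t_*$, and assume inductively that $w_t\in\mathcal D$ and $R(w_t)<\bar v$. A segment starting at $w_t$ cannot leave $\mathcal D$ without first meeting $\mathcal D\cap\{R=\bar v\}$.

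*Gradient steps.* Accuracy gives $\|g-\nabla R(w_t)\|\le s_j/8\le\|g\|/4$. Along the step, as long as it remains in $\mathcal D$, we thus have $\|\nabla R-g\|\le3\|g\|/4$. Since $\epsilon<2\|g\|$, the risk decreases per unit length at a rate of at least

$$\frac{\|g\|}4\ge\frac{\max\{\|\nabla R\|,\epsilon\}}8\ge\frac{\max\{m(R),\epsilon\}}8.\tag{4}$$

The segment therefore never reaches the level $\bar v$. The total decrease is at least $\|g\|^2/(8M)\ge\epsilon^2/(32M)$.

*Curvature steps.* Here $\|\nabla R(w_t)\|\le5\epsilon/8$ and $y^\top\nabla^2R(w_t)y\le-3\gamma/8$. Since $M\eta=\epsilon/4\le\gamma/4$, every point of $B$ on the segment $[w_t-\eta y,w_t+\eta y]$ satisfies

$$\|\nabla R\|\le7\epsilon/8,\qquad y^\top\nabla^2R\,y\le-\gamma/8.$$

By Assumption 4, the segment does not meet $\mathcal D\cap\{R=\bar v\}$. It thus stays in $\mathcal D$, and its image under $R$ is an interval contained in $V(\epsilon)$. Averaging over the sign cancels the linear Taylor term, so

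$$\mathbb E[R(w_t)-R(w_{t+1})\mid\mathcal F_t]\ge\gamma\eta^2/16.\tag{5}$$

This completes the induction. Both kinds of step have conditional expected decrease at least $\epsilon^3/(256M^2)$. Summing over $t<t_*$ proves (a).

A gradient step lowers the value, and a curvature step keeps it inside one component of $U$. The value can therefore leave a component only downward, and it cannot return. This proves (b).

For (c), define the nondecreasing potential

$$\psi(v)=\Lambda\big(U\cap(-\infty,v]\big)\in[0,\Lambda(U)].$$

No gradient step increases $\psi(R)$. By (4) and a change of variables, a step counted in $P_U$ decreases it by at least one eighth of the step's length.

On any interval contained in $V(\epsilon)$, the function $\psi$ is affine with slope $1/\epsilon$. Hence, by (5), a curvature step decreases $\psi(R)$ in conditional expectation by at least $\gamma\eta^2/(16\epsilon)\ge\eta^2/16$. Summing over $t<t_*$ gives $\mathbb E[P_U/8+S/16]\le\Lambda(U)$. ∎

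### 7.3 Proof of Theorem 1

**Uniform convergence.** Apply Proposition 1 to each gradient tracker with its index $j$. Apply it with $j=0$ to the Hessian tracker, and to both derivatives of $R_N$ with $s=\epsilon$. The total failure probability is at most $\delta e^{-3}(3+\sum_{j\ge0}e^{-j})<\delta/4$. Fix a training set for which all these bounds hold. From now on, probabilities refer to the algorithm's randomness.

**Accuracy of the trackers.** We use the matrix Hoeffding inequality [Tropp, 2012], applied to vectors through their symmetric dilations. An average of $n'$ independent centered vectors in $\mathbb R^p$, or symmetric $p\times p$ matrices, each of norm at most $h$, has norm exceeding $x$ with probability at most $2(p+1)\exp(-n'x^2/(8h^2))$.

Consider a refresh at level $i\ge1$ during an iteration $t\le t_*$. All points involved lie in $B$, and $\|w-u_{i-1}\|\le\rho_{i-1}$. Conditionally on the past, the minibatch average has mean $G_n(w)-G_n(u_{i-1})$. Its centered summands have norm at most $4\cdot2^{-i}\lambda^{-3/2}$. Since $I\le8\lambda$ and $ns^2\ge c_1$, its error exceeds $s/(32I)$ with probability at most

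$$2(p+1)\exp(-2^{-23}c_1\lambda).$$

There are at most $(t_{\max}+1)(J+2)\le e^{c\lambda}$ such refreshes. For large $c_1$, all their errors are below the threshold with probability at least $1-\delta/4$.

By induction over the calls, $E_i-G_n(u_i)$ is a sum of at most $i$ minibatch errors. After a call at $w$, we have $M\|w-u_I\|\le s/32$. Together with uniform convergence, this gives $\|E_I-\bar G(w)\|\le3s/32$.

The remaining margin of $s/32$ covers Remark 1. A symmetrized forward-difference Hessian with increment $h$ has error at most $M\sqrt p\,h/2$. An answer combines at most $2I+1$ averages of such matrices, and all anchors are interior to $B$. Any sufficiently small $h$ therefore preserves accuracy.

By Proposition 2(a), the bound $\Delta\le2Mr^2$ and Markov's inequality, $\mathbb P(t_*=t_{\max})\le\delta/4$. So there is an event $\mathcal E$, of probability at least $1-\delta/2$, on which the algorithm returns at $t_*$ and all answers are accurate. On $\mathcal E$,

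$$\|\nabla R(\hat w)\|\le5\epsilon/8,\qquad\nabla^2R(\hat w)\succeq-(5\gamma/8)\mathbf I.\tag{6}$$

The gradient and Hessian of $R_N$ are within $\epsilon/32$ of those of $R$. Hence $\hat w$ is an $(\epsilon,\gamma)$-point of both.

**Cost of one tracker.** On $\mathcal E$, gradient tracker $j<J$ is called only where $\|\nabla R\|\le5s_{j+1}/8\le2s_j$. Thus tracker $j$ is called only at values in $U_j$, and the Hessian tracker only at values in $U_0$. Fix a tracker, and write $n,U,K'$ for its sample size, set and number of intervals.

Let $W_t$ be the vector sum of the curvature steps before iteration $\min\{t,t_*\}$. This is a martingale with $\mathbb E\|W_{t_*}\|^2=\mathbb ES$. Fix a level $i$. Let $t_1,t_2,\dots$ be the successive iterations up to $t_*$ at which $u_i$ is set, with the remaining terms equal to $t_*$. These are bounded stopping times. By orthogonality of martingale increments,

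$$S_i:=\sum_l\|W_{t_{l+1}}-W_{t_l}\|^2\qquad\text{satisfies}\qquad\mathbb ES_i\le\mathbb ES.\tag{7}$$

A refresh at level $i$ at time $t_{l+1}$ requires $\|w_{t_{l+1}}-w_{t_l}\|>\rho_i$. On $\mathcal E$, one of three things then occurs.

- The two values lie in different components of $U$. By Proposition 2(b), this happens at most $K'-1$ times.
- They lie in the same component, and the intervening gradient steps have total length greater than $\rho_i/2$. By Proposition 2(b), all those steps are counted in $P_U$.
- We have $\|W_{t_{l+1}}-W_{t_l}\|>\rho_i/2$.

The time intervals $[t_l,t_{l+1})$ are disjoint. Including the first call, the number of refreshes at level $i$ is therefore at most

$$K'+\frac{2P_U}{\rho_i}+\frac{4S_i}{\rho_i^2}.$$

Each costs at most $4\cdot4^{-i}n$ evaluations, because $4^I\le4096/s^2\le n$. Summing over $i$, the tracker's cost on $\mathcal E$ is at most $n(6K'+\Xi)$, where

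$$\Xi=\frac{16P_U}{\rho_0}+\frac{16}{\rho_0^2}\sum_{i=0}^IS_i.$$

Proposition 2(c) and (7) give $\mathbb E\Xi\le cM^2\lambda^4\Lambda(U)$.

Finally, apply Markov's inequality to the sum of $n\Xi$ over the gradient trackers, and separately to the Hessian tracker, with failure probability $\delta/8$ each. This gives the stated counts. All failure probabilities sum to at most $\delta$. ∎

### 7.4 Proof of Theorem 2

Let $U(s)=\bigcup_{i\le K}[v_i-bs^{1+a},v_i+bs^{1+a}]$. Assumption 5 gives $V(s)\subseteq U(s)$. It also gives $m(v)\ge(x/b)^{1/(1+a)}$ when $v$ is at distance $x$ from $\{v_1,\dots,v_K\}$. Therefore

$$\Lambda(U(s))\le2K\int_0^{bs^{1+a}}(x/b)^{-1/(1+a)}\,dx=2Kb\,\frac{1+a}a\,s^a.\tag{8}$$

Outside $U(1)$ we have $m>1$, so $\Lambda\le4Kb/a+\Delta$.

Take $U_j=U(2s_j)$ for $j<J$. Since $s_J>1/2$, for every $j\le J$ we obtain

$$K_j\le K,\qquad\Lambda(U_j)\le c\,(Kb/a+\Delta)\,2^j\epsilon^a.$$

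Substituting in Theorem 1 and using (2) proves both counts.

For (i), a minimizer of $R$ on $\mathcal D$ is an interior critical point, so $v_1=\min_{\mathcal D}R$. Thus $R(\hat w)-v_1\le b\epsilon^{1+a}$. The negative gradient flow from $\hat w$ stays in $\mathcal D$. It decreases $R$ per unit length at the rate $\|\nabla R\|\ge((R-v_1)/b)^{1/(1+a)}$. By the integral in (8), its length is at most $2b\epsilon^a/a$. It therefore converges to a critical point, whose value is $v_1$ by Assumption 5. That point is a local minimizer.

For (ii), (6) gives $\|\nabla R(\hat w)\|\le\alpha$ and $\nabla^2R(\hat w)\succ-\beta\mathbf I$. The Morse condition forces $\nabla^2R(\hat w)\succeq\beta\mathbf I$. Hence $\nabla^2R_N(\hat w)\succeq(\beta-\epsilon/32)\mathbf I$. ∎

### 7.5 Proof of Theorem 3

Take $U_j=\mathbb R$ for every $j$ in Theorem 1. With (2), this gives the first claim. For $k\le p$, the second claim follows from (1).

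For $k>p$, we use the quantitative Sard theorem of Yomdin [1983]. For $h\in(0,1]$, the $s$-critical values of a $C^k$ function on $B$ can be covered by $O(h^{-p/k}+s\,h^{-1-(p-1)/k})$ intervals of length $h$. The constant depends only on $p,k,r$ and the derivative bounds. Taking $h=s^{k/(k-1)}$ shows that $V(s)$ has Lebesgue measure $|V(s)|=O(s^{(k-p)/(k-1)})$ for $s\le1$. Splitting (1) according to the size of $m$ gives

$$\Lambda\le\frac{|V(\epsilon)|}\epsilon+\sum_{j=1}^J\frac{|V(s_j)|}{s_{j-1}}+2\Delta=\tilde O\big(\epsilon^{-(p-1)/(k-1)}\big).\qquad∎$$

### 7.6 Proof of Theorem 4

In this section, constants may depend on $p$ and $k$. The risk will contain $T$ thin valleys of increasing depth. Each valley has a weak slope toward the next one, and noise hides both the slope and the valleys.

**The landscape.** Let $\phi$ equal $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $-\phi'(u)$ proportional to $\exp(-1/((u-1)(2-u)))$ in between. The function $|\phi'|$ increases up to $3/2$ and then decreases, and $\phi''/|\phi'|\to\infty$ as $u\uparrow2$. Hence there are $\zeta\in(3/2,2)$ and $c_\phi>0$ such that

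$$|\phi'|\ge c_\phi(1-\phi)\ \text{ on }[0,\zeta],\qquad\phi''\ge|\phi'|\ge\phi\ \text{ on }(\zeta,2).\tag{9}$$

For an integer $T\ge2$, put $\rho=c_2T^{-8/(p-2)}$, where $c_2\le\min\{1/64,c_\phi/2\}$. For small $c_2$, the unit sphere of $\mathbb R^{p/2}$ contains $200T^4$ points at mutual distance at least $10\rho$. Divide these *candidates* into sets $X_1,\dots,X_T$ of size $200T^3$. Choose *keys* $x_t\in X_t$, and fix arbitrary unit vectors $x_0,x_{T+1}$.

Write $w=(w^0,w^1)$ with two blocks of dimension $p/2$, and let $w^{[t]}=w^{t\bmod2}$. For $0\le t\le T$, define

$$Q_t(w)=\tfrac12\|w^{[t]}-x_t\|^2+\tfrac12\|w^{[t+1]}-x_{t+1}\|^2-10t.$$

Let $\phi_0=1$ and $\phi_t(w)=\phi(\|w^{[t]}-x_t\|/\rho)$ for $1\le t\le T$. Set $\omega_t=\prod_{t<u\le T}(1-\phi_u)$ and $\pi_t=\phi_t\omega_t$. The weights $\pi_t$ sum to $1$. Define

$$F=\sum_{t=0}^T\pi_tQ_t+\chi,\qquad\chi(w)=21T\sum_{i=0}^1\big(1-\phi(\|w^i\|-1)\big).$$

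If $\|w^i\|\ge2$, the cutoffs depending on that block vanish nearby. The gradient of $F$ in that block is then $w^i$, minus a convex combination of unit vectors, plus a nonnegative multiple of $w^i$. Thus

$$\max_i\|w^i\|\ge2\quad\Longrightarrow\quad\|\nabla F(w)\|\ge1.\tag{10}$$

**Lemma 1.** *If $\|\nabla F(w)\|\le\rho/2$ and $\nabla^2F(w)\succeq-\mathbf I$, then $\|w^{[T]}-x_T\|<\rho$.*

*Proof.* By (10), both blocks have norm less than $2$. So $\chi$ vanishes nearby, and $0\le Q_t+10t\le9$. In particular, $Q_u-Q_t\ge1$ for $u<t$.

Call $t\in\{1,\dots,T\}$ *active* if $\|w^{[t]}-x_t\|<2\rho$. An active index is *inner* if this distance is at most $\zeta\rho$, and *outer* otherwise. At most one index of each parity is active. Inactive cutoffs vanish at $w$ with all their derivatives.

Fix an active $t$, and vary only $y=w^{[t]}$. All other cutoffs are locally constant. We can therefore write $F=F^--\phi_tD$, where $F^-$ is a convex combination of the $Q_u$, and $D$ is $\omega_t$ times a convex combination of the $Q_u-Q_t$ with $u<t$. The coefficients do not depend on $y$. Thus $\nabla_y^2F^-=\mathbf I$, the function $D$ is affine in $y$, and

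$$D\ge\omega_t,\qquad\|\nabla_yD\|\le2\omega_t\le2D.$$

Let $e_t$ be a unit vector with $y-x_t=\|y-x_t\|e_t$. Put $h_t=D|\phi'|/\rho$, where $\phi'$ is evaluated at $\|y-x_t\|/\rho$. Then

$$\nabla_yF=\sum_u\pi_u\nabla_yQ_u+h_te_t,\tag{11}$$

and each $\nabla_yQ_u$ equals $y$ minus a unit vector.

Suppose $t$ is outer. By (9), the second derivative of $F$ along $e_t$ is at most $1-h_t/\rho+4h_t$. It is at least $-1$ by hypothesis, so

$$h_t\le4\rho,\qquad\pi_t\le D|\phi'|=\rho h_t\le4\rho^2.\tag{12}$$

Now let $t$ be the largest inner index, or $0$ if there is none. By (12), the indices above $t$ have total weight at most $8\rho^2$. If $t\ge1$, the indices below $t$ have total weight $\omega_t(1-\phi_t)\le\rho h_t/c_\phi$, by (9). Taking the inner product of (11) with $e_t$ gives

$$\frac\rho2\ge\|y-x_t\|-2\Big(8\rho^2+\frac{\rho h_t}{c_\phi}\Big)+h_t\ge\|y-x_t\|-\frac\rho4.$$

So $\|y-x_t\|<\rho$. Hence $\phi_t=1$ near $w$, and $\omega_u=\pi_u=0$ for $u<t$.

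It remains to exclude $t<T$. In that case, put $y'=w^{[t+1]}$. The gradient of $F$ in this block is within $16\rho^2\le\rho/4$ of

$$y'-x_{t+1}+h_ue_u,\tag{13}$$

where $u$ is the active index of this block. The last term is absent if there is no such index. Since $t+1$ is not inner, $\|y'-x_{t+1}\|\ge\rho$.

If $u<t$, then $h_u=0$. If $u=t+1$, then $e_u$ points along $y'-x_{t+1}$. If $u>t+1$, then $h_u\le4\rho$ by (12), while separation gives $\|y'-x_{t+1}\|\ge8\rho$. In every case (13) has norm at least $\rho$. Thus $\|\nabla F\|\ge3\rho/4$, a contradiction. ∎

**The loss.** Write $Q_t(w)=\frac12\|w\|^2+\langle\xi_t,(1,w)\rangle$, with $\xi_t\in\mathbb R^{p+1}$. For a candidate $x\in X_t$, let $\phi_x(w)=\phi(\|w^{[t]}-x\|/\rho)$. Let $Y$ range over the sets of candidates with at most one element of each parity, and put $\phi_Y=\prod_{x\in Y}\phi_x$. Each $w$ lies in the supports of at most four functions $\phi_Y$. Expanding the weights $\pi_t$ gives

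$$F(w)=\tfrac12\|w\|^2+\chi(w)+\sum_Y\phi_Y(w)\langle\theta_Y,(1,w)\rangle.$$

The only coefficients that can be nonzero are

$$\theta_\emptyset=\xi_0,\qquad\theta_{\{x_t\}}=\xi_t-\xi_0,\qquad\theta_{\{x_u,x_t\}}=\xi_0-\xi_u\quad(1\le u<t,\ t-u\text{ odd}).\tag{14}$$

Each has norm at most $11T$.

Set $\sigma=4\epsilon/\rho$ and $\nu=c_3\rho^3$, with $c_3$ a small constant. For a further sufficiently small constant $c_4$, assume

$$\epsilon\,T\rho^{-k-1}\le c_4.\tag{15}$$

Since $k\ge3$, this implies $11T\sigma\le\nu/2$. A sample is a family $z=(z_Y)$ of vectors in $\{-\nu,\nu\}^{p+1}$, with independent coordinates and $\mathbb Ez_Y=\sigma\theta_Y$. Define

$$\ell(w,z)=\sigma\big(\tfrac12\|w\|^2+\chi(w)\big)+\sum_Y\phi_Y(w)\langle z_Y,(1,w)\rangle.$$

Then $R=\sigma F$. The keys affect only the distribution of $z$.

On the ball of radius $5$, the derivatives of the last sum of orders up to $3$ are at most $c\nu\rho^{-3}\le1/4$. By (15), those of the first term are at most $1/2$. This gives Assumption 3 with $M=1$. The gradient and Hessian noise have norm at most $1/2$, which gives Assumptions 1 and 2. The derivatives of $R$ of orders up to $k$ are at most $c\sigma T\rho^{-k}\le1$.

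Take $\mathcal D=\{F\le10\}$ and $\bar v=10\sigma$. If a block has norm at least $3$, then $F\ge11T$, so $\mathcal D\subset B$. If both blocks have norm less than $2$, then $F\le9$. Hence (10) gives $\|\nabla R\|\ge\sigma>\epsilon$ on $\{F=10\}$. Since $F(0)=1$, Assumption 4 holds. Finally, $\Delta\le20T\sigma$, so

$$\Lambda\le80T/\rho.\tag{16}$$

**The information bound.** Say that $w$ *touches* a candidate $x\in X_t$ if $\|w^{[t]}-x\|\le2\rho$. Strengthen the oracle so that a query $(w,i)$ reveals the vectors $z_{i,Y}$ for all $Y$ whose elements are all touched by $w$. These vectors determine the original answer. Draw the keys independently and uniformly, and put $q=\lfloor\nu^2/(200\sigma^2)\rfloor$. We have $q\ge1$, because $\nu/\sigma\ge22T$.

**Lemma 2.** *If an algorithm makes at most $(T-1)q/4$ queries, its output touches $x_T$ with probability at most $1/5$.*

*Proof.* By conditioning on its randomness, assume that the algorithm is deterministic. Let $N_t$ count the queries that touch $x_t$.

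Fix $t\in\{1,\dots,T-1\}$ and the keys $x_1,\dots,x_t$. Modify the algorithm to abort just before its $(q+1)$-st query touching $x_t$. Let $\mathbb P_x$ be the law of its transcript when the remaining keys are $x=(x_{t+1},\dots,x_T)$.

Define a reference distribution by making two changes in (14). Set to zero every coefficient whose index contains a key $x_u$ with $u>t$. In $\theta_{\{x_t\}}$, replace $x_{t+1}$ by zero in the linear part of $\xi_t$. The resulting transcript law $\mathbb P_\circ$ does not depend on $x$.

For variables in $\{-\nu,\nu\}$ with means $\mu,\mu'\in[-\nu/2,\nu/2]$, the $\chi^2$ divergence bounds the Kullback–Leibler divergence by $\frac43(\mu-\mu')^2/\nu^2$. The second change has norm $1$ and is observed by at most $q$ queries. A query touching a later key reveals at most three vectors affected by the first change, and each of those coefficients changes by at most $11T$.

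A point touches at most two candidates. Under $\mathbb P_\circ$, and averaged over $x$, each query therefore touches a later key with probability at most $2/(200T^3)$. Coordinates that were already revealed contribute no divergence. The chain rule gives

$$\mathbb E_x\,\mathrm{KL}(\mathbb P_\circ\|\mathbb P_x)\le\frac{4\sigma^2}{3\nu^2}\Big(q+\frac{Tq}4\cdot\frac2{200T^3}\cdot363T^2\Big)\le\frac{8q\sigma^2}{3\nu^2}\le\frac1{75}.$$

By the inequalities of Pinsker and Jensen, the average total variation distance is less than $0.09$. Under $\mathbb P_\circ$, the output touches $x_T$ with average probability at most $1/(200T^3)<0.01$. For the original algorithm, it follows that

$$\mathbb P(\text{the output touches }x_T,\ N_t\le q)\le1/10.\tag{17}$$

Every run satisfies $\sum_tN_t\le(T-1)q/2$. Hence at least half of the indices $t\in\{1,\dots,T-1\}$ have $N_t\le q$. Summing (17) over $t$ proves the lemma. ∎

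**Choice of parameters.** For small $c_0$, Proposition 1 shows that, with probability at least $19/20$, every $(\epsilon,\epsilon)$-point of $R_N$ is a $(2\epsilon,2\epsilon)$-point of $R$. Such a point satisfies the hypotheses of Lemma 1, so it touches $x_T$. By Lemma 2, an algorithm with at most $(T-1)q/4$ queries succeeds with probability at most $1/4$ on average over the keys. The same then holds for some fixed choice of keys.

Take $T=\lfloor c_5\Lambda_0^{(p-2)/(p+6)}\rfloor$, with $c_5$ small enough that (16) gives $\Lambda\le\Lambda_0$. For small $c_0$, the lower bound on $\Lambda_0$ ensures $T\ge2$. The upper bound on $\Lambda_0$ ensures (15), because $T\rho^{-k-1}\le c\Lambda_0^{(p+8k+6)/(p+6)}$. Finally,

$$\frac{(T-1)q}4\ \ge\ \frac{c\,T\rho^8}{\epsilon^2}\ \ge\ c_0\,\epsilon^{-2}\Lambda_0^{(p-66)/(p+6)}.\qquad∎$$
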